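\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\g}{\widehat{\boldsymbol{g}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lI}{\lambda_{\mathsf{I}}}
\newcommand{\lII}{\lambda_{\mathsf{II}}}
\newcommand{\lIII}{\lambda_{\mathsf{III}}}

\begin{document}

\title{A Short Convergence Proof for Distributed Zeroth-Order Optimization in Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the algorithm of Li and Assaad, in which the nodes of a time-varying network minimize their average cost from one noisy function value per node and iteration. Its optimization error after $T$ iterations is $O(T^{-1/2})$ for smooth and strongly convex costs. We give a short, self-contained proof of this theorem, with the same step-sizes and explicit constants. The proof needs no mixing estimate for products of communication matrices, no separate rate of consensus, and no induction. It keeps a negative term of the projection inequality, and one path in a time-expanded graph shows that this term absorbs the disagreement between the nodes. The same argument gives the $O(T^{-1/4})$ bound for Lipschitz convex costs.
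\end{abstract}

\section{Introduction}

In distributed optimization, each node of a network holds a local cost function, and the nodes must minimize the average cost by talking to their neighbors. The problem is harder when the links change over time and when gradients must be estimated from noisy function values. Li and Assaad \cite{LA} treated both difficulties together, allowing a single function value per node and iteration. Their main result \cite[Theorem~4]{LA} is an explicit $O(T^{-1/2})$ error bound for smooth local costs with a strongly convex average.

Their proof has four stages. It imports from \cite{NO} the geometric convergence of products of communication matrices. It unrolls the iteration and estimates a convolution, which bounds the disagreement between the nodes. It derives a nonlinear recursion for the distance to the minimizer. Finally, it solves this recursion by induction.

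In this work, we replace these stages by one deterministic inequality (Lemma~\ref{lem:net}) and a telescoping sum. When the projection step is written out, it contains the negative term
\[
-\sum_{i,j}A_{ij}(t)\,\|\bt_i(t+1)-\bt_j(t)\|^2,
\]
where $\bt_i(t)$ are the local variables and $A_{ij}(t)$ the communication weights. This term compares the new variable of each node with the old variables of its neighbors. Over one connectivity window, these comparisons form a connected graph, so the term controls every distance between local variables. Each error caused by disagreement is linear in such a distance and can be absorbed by completing a square. We therefore never need to know how fast the nodes agree.

\textbf{Related work.} The closest analysis is that of Akhavan, Pontil and Tsybakov \cite{APT}, who study a fixed network and estimators with several queries. They sum the one-step inequalities as in \cite{HAK}, and they treat the mismatch between local gradients at the price of a $\log(T)/T$ term. We follow them on both points. They also need a separate consensus estimate based on a spectral gap, as do the one-point gradient tracking analysis \cite{MA} and the recent study of projected subgradient steps \cite{WYDW}. For unconstrained gradient tracking in time-varying networks, Alghunaim \cite{Al} avoids unrolling by means of a time-varying norm, but starts from the contraction of matrix products.

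Our tools are classical. The three-point form of the projection inequality is standard in proximal methods \cite{CT}. Negative squared residuals are retained in \cite{NOP,MFGP}, together with geometric mixing. The decrease of a quadratic function over a connectivity window is the basis of the analysis of pure averaging in \cite{NOOT}. The use of Cauchy--Schwarz along a path is familiar from \cite{DS}. What we add is to apply the path bound directly to the iterates of the optimization algorithm, across nodes and times, so that the consensus stage disappears.

Section~\ref{sec:set} fixes the setting, and Section~\ref{sec:alg} states the algorithm and its basic properties. Section~\ref{sec:strong} proves the main theorem. Section~\ref{sec:lip} treats Lipschitz costs, and Section~\ref{sec:end} concludes. All lemmas are proved in the appendices.

\section{Problem setting and assumptions}\label{sec:set}

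We keep the notation of \cite{LA}. Norms are Euclidean and logarithms are natural.

\subsection{Problem setting}

There are $N\ge2$ nodes. At time $t\ge1$, node $i$ gives weight $A_{ij}(t)\ge0$ to node $j$. The edge set at that time is $\mathcal{E}_t=\{(i,j):A_{ij}(t)>0\}$. Node $i$ can observe values of a random cost $F_i(\bt;\boldsymbol{\xi}_i)$ at points $\bt\in\K\subseteq\mathbb{R}^M$. Let
\[
f_i(\bt)=\E[F_i(\bt;\boldsymbol{\xi}_i)],\qquad f=\frac1N\sum_{i=1}^N f_i,
\]
and let $\bt^*$ minimize $f$ over $\K$.

\subsection{Assumptions}

The first three assumptions are in force throughout.

\textbf{A1:} Each matrix $[A_{ij}(t)]$ is doubly stochastic with positive diagonal, and its nonzero entries are at least $a>0$. The union of any $\tau$ consecutive edge sets is strongly connected.

\textbf{A2:} The set $\K$ is closed and convex, $\mathbf{0}\in\K$, and $\|\bt\|\le R$ on $\K$.

\textbf{A3:} $|F_i(\bt;\boldsymbol{\xi}_i)|\le C$ for all $i$, all $\bt\in\K$ and all $\boldsymbol{\xi}_i$.

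Sections~\ref{sec:strong} and~\ref{sec:lip} use A4 and A5, respectively.

\textbf{A4:} On $\K$, $f$ is $\mu$-strongly convex and each $\nabla f_i$ is $L_i$-Lipschitz. We write $L=\frac1N\sum_iL_i$. The individual $f_i$ need not be convex.

\textbf{A5:} On $\K$, each $f_i$ is convex and $\ell_i$-Lipschitz. We write $\ell=\frac1N\sum_i\ell_i$.

\section{Distributed zeroth-order stochastic optimization algorithm}\label{sec:alg}

\subsection{The single point gradient estimator}

At time $t$, node $i$ holds $\bt_i(t)$ and computes
\[
\g_i(t)=\beta_t^{-1}\,\bn_{i,t}\,F_i\big(\bt_i(t)+\beta_t\bn_{i,t};\boldsymbol{\xi}_{i,t}\big),
\]
where $\beta_t>0$ is nonincreasing. The perturbation $\bn_{i,t}$ and the sample $\boldsymbol{\xi}_{i,t}$ are independent of each other and of the past. We write $\E_t$ for expectation given the past. There are two settings.

\textbf{S1:} $\bn_{i,t}$ lies in $\mathcal{U}=[-V,V]^M$ and has mean zero and identity covariance. In particular $V\ge1$.

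\textbf{S2:} $\bn_{i,t}$ is uniform on the unit sphere, and $\mathcal{U}$ is the closed unit ball.

The query is feasible whenever $\bt_i(t)$ belongs to
\[
\K_t=\{\bx:\bx+\beta_t\,\mathcal{U}\subseteq\K\}.
\]
These sets are closed and convex, and $\K_1\subseteq\K_2\subseteq\dots\subseteq\K$. We assume throughout that $\mathbf{0},\bt^*\in\K_1$.

The next two lemmas are known, from \cite{LA} and \cite{FKM} respectively. Appendix~\ref{app:est} proves both.

\begin{lem}\label{lem:bias}
Under S1 and A4, $\;\|\E_t\g_i(t)-\nabla f_i(\bt_i(t))\|\le\frac12M^{3/2}V^2L_i\beta_t$.
\end{lem}

\begin{lem}\label{lem:smooth}
Under S2 and A5, with $\beta_t=\beta$, there are differentiable convex functions $\widetilde f_i$ such that $\nabla\widetilde f_i(\bt_i(t))=M\,\E_t\g_i(t)$ and, on $\K_1$,
\[
f_i\le\widetilde f_i\le f_i+\ell_i\beta,\qquad\|\nabla\widetilde f_i\|\le MC/\beta .
\]
\end{lem}

\subsection{Distributed algorithm}

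Given step-sizes $\alpha_t>0$, the algorithm of \cite{LA} is
\begin{equation}\label{eq:alg}
\bt_i(1)=\mathbf{0},\qquad
\bt_i(t+1)=\Pi_{\K_{t+1}}\Big(\sum_{j}A_{ij}(t)\bt_j(t)-\alpha_t\g_i(t)\Big),
\end{equation}
where $\Pi$ is the Euclidean projection. Its output is $\overline{\bt}^{(T)}=\frac1{NT}\sum_{t=1}^T\sum_{k}\bt_k(t)$. Since $f$ is convex,
\begin{equation}\label{eq:jensen}
\E\big[f(\overline{\bt}^{(T)})-f(\bt^*)\big]\le
\varepsilon_T:=\frac1{NT}\sum_{t=1}^T\sum_{k=1}^N\E\big[f(\bt_k(t))-f(\bt^*)\big],
\end{equation}
so it suffices to bound $\varepsilon_T$.

\emph{Remark.} We have spelled out some conventions that \cite{LA} uses without listing them.
\begin{itemize}
\item The positive diagonal is a hypothesis of the mixing estimate that \cite{LA} quotes from \cite{NO}. Without it that estimate fails, as the simple random walk on a $4$-cycle shows.
\item The formula for $\K_t$ in \cite{LA} tests only one corner of the cube. Its stated purpose is to make every query feasible, which leads to the definition above and to $\mathbf{0}\in\K_1$. The set called $\K_0$ there is our $\K_1$.
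\item The factor $1/N$ in $\overline{\bt}^{(T)}$, the convexity in A5 and the uniform law in S2 are those used in the proofs of \cite{LA}.
\end{itemize}

The analysis involves three quantities:
\begin{gather*}
D_t=\frac1N\sum_i\|\bt_i(t)-\bt^*\|^2,\qquad
P_t=\frac1N\sum_i\langle\g_i(t),\bt_i(t+1)-\bt^*\rangle,\\
\Delta_t=\operatorname{diam}\{\bt_i(t),\,\bt_i(t+1):1\le i\le N\}.
\end{gather*}
Since $\bt_k(t)$ is determined by the past, for any nodes $i,k$ we have
\begin{align}
\E\langle\E_t\g_i(t),\bt_k(t)-\bt^*\rangle
&=\E\langle\g_i(t),\bt_k(t)-\bt^*\rangle\nonumber\\
&\le\E\big[\langle\g_i(t),\bt_i(t+1)-\bt^*\rangle+\|\g_i(t)\|\,\Delta_t\big].\label{eq:link}
\end{align}
The convergence proofs use the network only through the following lemma, which is proved in Appendix~\ref{app:net}.

\begin{lem}\label{lem:net}
Let $\alpha_t$ be constant or proportional to $1/t$, and put $\Gamma=2N^2\tau^3/a$. For every realization of \eqref{eq:alg}, every $T\ge1$ and all real numbers $h_1,\dots,h_T$,
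\[
\sum_{t=1}^T(P_t+h_t\Delta_t)\le\sum_{t=1}^T\Big(\frac{D_t-D_{t+1}}{2\alpha_t}+\frac{\Gamma}{2}\alpha_th_t^2\Big).
\]
\end{lem}

\section{Convergence rate for smooth strongly convex function}\label{sec:strong}

\subsection{Main result}

Put $b=M^{3/2}V^2L$ and $G=\sqrt M\,VC$, so that $\|\g_i(t)\|\le G/\beta_t$ under S1.

\begin{thm}\label{thm:main}
Assume A1--A4 and S1. Let $\alpha_t=3/(\mu t)$ and $\beta_t=\beta_0t^{-1/4}$, where $\beta_0>0$ is any value for which $\mathbf{0},\bt^*\in\K_1$. Then, for all $T\ge1$,
\begin{equation}\label{eq:main}
\varepsilon_T\le\Big(\frac{3b^2\beta_0^2}{8}+\frac{6\Gamma G^2}{\beta_0^2}\Big)\frac1{\mu\sqrt T}
+\frac{12\,\Gamma L^2C}{\mu^2}\,\frac{1+\log T}{T}.
\end{equation}
\end{thm}

This contains the main theorem of \cite{LA}. To state that theorem, let
\begin{gather*}
q=a^{(N-1)\tau},\qquad\rho=2\,\frac{1+q}{1-q},\qquad\eta=(1-q)^{\frac1{(N-1)\tau}},\qquad
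\kappa=2^{7/4}+N\rho\,\frac{10-7\eta}{4(1-\eta)^2},\\
\lI=\sqrt N\,b,\qquad\lII=2\sqrt N\,LG\kappa,\qquad\lIII=2NG^2(\kappa^2+1),\\
\Psi^*=\max\Big\{4\sqrt6\,NR^2\Big(\lI+\frac{\lI\lII}{6\mu\sqrt{\lIII}}\Big)^{-2},\ \frac{\sqrt{6\lIII}}{\lI\mu^2}\Big\}.
\end{gather*}

\begin{cor}[{\cite[Theorem~4]{LA}}]\label{cor:LA}
In Theorem~\ref{thm:main}, let $\beta_0=(6\lI^{-2}\lIII)^{1/4}$. Then $\E[f(\overline{\bt}^{(T)})-f(\bt^*)]$ is $O(M^2T^{-1/2})$, and for all $T\ge1$ it is at most
\begin{equation}\label{eq:LA}
\frac LN\Psi^*\lI^2\Big(\frac1{\sqrt T}+\frac{\lII}{\mu\sqrt{6\lIII}}\,\frac{1+\log T}{T}+\frac{\lII^2}{4\mu^2\lIII}\,\frac1T\Big).
\end{equation}
\end{cor}

The corollary only requires comparing the coefficients of \eqref{eq:main} and \eqref{eq:LA}, which is done in Appendix~\ref{app:const}.

\subsection{Proof of Theorem~\ref{thm:main}}

For $\bx\in\K$, strong convexity and A3 give $\frac\mu2\|\bx-\bt^*\|^2\le f(\bx)-f(\bt^*)\le2C$. Hence
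\begin{equation}\label{eq:rad}
\|\bx-\bt^*\|\le\bar r:=2\sqrt{C/\mu}\qquad(\bx\in\K).
\end{equation}
Fix $t$ and $k$, and write $\bx=\bt_k(t)$, $r=\|\bx-\bt^*\|$ and $\overline{\boldsymbol{g}}=\frac1N\sum_i\E_t\g_i(t)$. By A4 and Lemma~\ref{lem:bias},
\[
\|\nabla f(\bx)-\overline{\boldsymbol{g}}\|\le L\Delta_t+\tfrac12b\beta_t .
\]
We use strong convexity, then this bound, and then $\frac12b\beta_tr\le\frac\mu3r^2+\frac{3b^2\beta_t^2}{16\mu}$:
\begin{align*}
f(\bx)-f(\bt^*)&\le\langle\nabla f(\bx),\bx-\bt^*\rangle-\frac\mu2r^2\\
&\le\langle\overline{\boldsymbol{g}},\bx-\bt^*\rangle+L\bar r\Delta_t+\frac{3b^2\beta_t^2}{16\mu}-\frac\mu6r^2 .
\end{align*}
Take expectations, apply \eqref{eq:link}, average over $k$ and sum over $t$. With $h_t=G/\beta_t+L\bar r$, this gives
\[
T\varepsilon_T\le\E\sum_{t=1}^T\Big(P_t+h_t\Delta_t-\frac\mu6D_t+\frac{3b^2\beta_t^2}{16\mu}\Big).
\]
Now apply Lemma~\ref{lem:net}. The terms in $D_t$ drop out, because
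\[
\sum_{t=1}^T\frac{D_t-D_{t+1}}{2\alpha_t}=\frac\mu6\sum_{t=1}^Tt(D_t-D_{t+1})\le\frac\mu6\sum_{t=1}^TD_t .
\]
Since $h_t^2\le2G^2/\beta_t^2+2L^2\bar r^2$, what remains is
\[
T\varepsilon_T\le\sum_{t=1}^T\Big(\frac{3b^2\beta_0^2}{16\mu\sqrt t}+\frac{3\Gamma G^2}{\mu\beta_0^2\sqrt t}+\frac{12\,\Gamma L^2C}{\mu^2t}\Big).
\]
The bounds $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le1+\log T$ give \eqref{eq:main}. \hfill$\square$

\subsection{Discussion}

Theorem~\ref{thm:main} gives somewhat more than Corollary~\ref{cor:LA}. It bounds the mean error of the local variables themselves. At the value of $\beta_0$ used in \cite{LA}, its leading coefficient is smaller than that of \eqref{eq:LA} by a factor of at least $2L/\mu$. It also allows every feasible $\beta_0$. This is useful because the value in \cite{LA} is feasible only if $L/\mu\ge\kappa/2$ (see Appendix~\ref{app:const}), and $\kappa$ grows exponentially with $N\tau$.

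The constant $\Gamma$ is polynomial, as one would expect from \cite{NOOT}, and we have not optimized it. The intermediate lemmas of \cite{LA} also bound the disagreement and the distance to $\bt^*$ at each individual time. Our proof neither needs nor establishes those rates.

\section{Convergence rate for Lipschitz convex function}\label{sec:lip}

The second result of \cite{LA} also follows from Lemma~\ref{lem:net}. Put $w=N\rho\eta/(1-\eta)$ and $\sigma=7+5w+w^2$. The step-sizes of \cite[Theorem~8]{LA} are
\[
\alpha^*=\Big(\frac{2\sqrt2\,MR^3}{C\ell\sqrt\sigma}\Big)^{1/2}T^{-3/4},\qquad
\beta^*=\Big(\frac{MRC\sqrt{2\sigma}}{\ell}\Big)^{1/2}T^{-1/4},
\]
and the bound proved there is $4\ell\beta^*+\sqrt2R\ell\,T^{-1/2}$.

\begin{thm}\label{thm:lip}
Assume A1--A3, A5 and S2. Let $\alpha_t=\alpha$ and $\beta_t=\beta$, with $\mathbf{0},\bt^*\in\K_1$. Then
\begin{equation}\label{eq:lip}
\varepsilon_T\le\ell\beta+\frac{MR^2}{2\alpha T}+2\Gamma MC^2\frac{\alpha}{\beta^2}.
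\end{equation}
For $\alpha=\alpha^*$ and $\beta=\beta^*$, this is at most $\frac94\ell\beta^*=O(\sqrt M\,T^{-1/4})$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:lip}}

All iterates lie in the convex set $\K_1$. For any $i$ and $k$, Lemma~\ref{lem:smooth} gives
\begin{align*}
f_i(\bt_k(t))-f_i(\bt^*)&\le\ell_i\beta+\frac{MC}\beta\Delta_t+\widetilde f_i(\bt_i(t))-\widetilde f_i(\bt^*)\\
&\le\ell_i\beta+\frac{MC}\beta\Delta_t+M\langle\E_t\g_i(t),\bt_i(t)-\bt^*\rangle .
\end{align*}
Take expectations and use \eqref{eq:link} with both indices equal to $i$, noting that $\|\g_i(t)\|\le C/\beta$. Averaging over $i$, $k$ and $t$ gives
\[
\varepsilon_T\le\ell\beta+\frac MT\,\E\sum_{t=1}^T\Big(P_t+\frac{2C}\beta\Delta_t\Big).
\]
Lemma~\ref{lem:net} and $D_1\le R^2$ now yield \eqref{eq:lip}. For the last claim, substitution shows that
\[
\frac{2MR^2}{\alpha^*T}=\sigma MC^2\frac{\alpha^*}{(\beta^*)^2}=\ell\beta^*,
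\]
and $2\Gamma\le w^2\le\sigma$ by \eqref{eq:compare} in Appendix~\ref{app:const}. \hfill$\square$

\subsection{Discussion}

The bound \eqref{eq:lip} has the form of the centralized bound for Lipschitz costs in \cite{FKM}. The network only contributes the factor $\Gamma$ to the last term.

\section{Conclusion}\label{sec:end}

We have reproved both convergence theorems of \cite{LA}, including their explicit constants, without estimating the speed of consensus. The projection inequality already contains a term that pays for the disagreement between the nodes. Once this term is kept, the rest of the analysis is that of centralized gradient descent with a biased estimator.

\appendices

\section{Proof of Lemmas~\ref{lem:bias} and~\ref{lem:smooth}}\label{app:est}

Write $\bx=\bt_i(t)$, $\beta=\beta_t$ and $\bn=\bn_{i,t}$. By independence, $\E_t\g_i(t)=\beta^{-1}\E_t[\bn f_i(\bx+\beta\bn)]$.

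\emph{Lemma~\ref{lem:bias}.} By A4,
\[
f_i(\bx+\beta\bn)=f_i(\bx)+\beta\langle\nabla f_i(\bx),\bn\rangle+e,\qquad|e|\le\tfrac12L_i\beta^2MV^2 .
\]
By S1, it follows that $\E_t\g_i(t)-\nabla f_i(\bx)=\beta^{-1}\E_t[e\,\bn]$. It remains to use $\E\|\bn\|\le(\E\|\bn\|^2)^{1/2}=\sqrt M$. \hfill$\square$

\emph{Lemma~\ref{lem:smooth}.} Extend $f_i$ to a convex $\ell_i$-Lipschitz function on $\mathbb{R}^M$ by $\bx\mapsto\min_{\bt\in\K}\{f_i(\bt)+\ell_i\|\bx-\bt\|\}$. Let $\widetilde f_i(\bx)$ be its mean over the ball of radius $\beta$ about $\bx$. Then $\widetilde f_i$ is convex, and $f_i\le\widetilde f_i\le f_i+\ell_i\beta$ by Jensen's inequality and the Lipschitz property. The gradient of $\widetilde f_i$ is the mean over this ball of $\nabla f_i$, which exists almost everywhere. The ratio of the surface area of the ball to its volume is $M/\beta$, so the divergence theorem gives
\[
\nabla\widetilde f_i(\bx)=\frac M\beta\,\E_{\bn}[\bn f_i(\bx+\beta\bn)] .
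\]
For $\bx\in\K_1$, this vector has norm at most $MC/\beta$ by A3. \hfill$\square$

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Let
\[
Q_t=\frac1N\sum_{i,j}A_{ij}(t)\|\bt_i(t+1)-\bt_j(t)\|^2 .
\]

\emph{One step.} Write $\bx=\bt_i(t+1)$. Since $\bt^*\in\K_{t+1}$ and the rows sum to one, the optimality condition of the projection in \eqref{eq:alg} reads
\begin{align*}
2\alpha_t\langle\g_i(t),\bx-\bt^*\rangle
&\le2\sum_jA_{ij}(t)\langle\bt_j(t)-\bx,\bx-\bt^*\rangle\\
&=\sum_jA_{ij}(t)\big(\|\bt_j(t)-\bt^*\|^2-\|\bx-\bt^*\|^2-\|\bx-\bt_j(t)\|^2\big).
\end{align*}
The columns also sum to one, so averaging over $i$ gives
\begin{equation}\label{eq:step}
2\alpha_tP_t\le D_t-D_{t+1}-Q_t .
\end{equation}

\emph{One path.} Fix $t$ and let $\mathcal{W}_t=\{s\ge1:t-\tau<s\le t\}$. Call $\bt_i(s+1)-\bt_j(s)$ an \emph{increment} if $s\in\mathcal{W}_t$ and $A_{ij}(s)>0$. We claim that any two of the points defining $\Delta_t$ differ by a signed sum of at most $2N\tau$ increments with distinct indices $(i,j,s)$.

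If $t\ge\tau$, form an undirected graph by joining $(j,s)$ to $(i,s+1)$ for each increment. The positive diagonals connect all copies of the same node, and the union of the $\tau$ edge sets connects the different nodes. The graph is thus connected and has $N(\tau+1)\le2N\tau$ vertices, so a simple path proves the claim. If $t<\tau$, follow each of the two points back along its own node to the common initial value $\mathbf{0}$, and cancel any shared increments. This uses at most $2t$ increments.

Every increment has weight at least $a$ in $NQ_s$. By Cauchy--Schwarz,
\[
\Delta_t^2\le2N\tau\cdot\frac Na\sum_{s\in\mathcal{W}_t}Q_s .
\]
For $s\in\mathcal{W}_t$ we have $t\le s+\tau-1\le\tau s$, hence $1/\alpha_t\le\tau/\alpha_s$. Each $s$ lies in at most $\tau$ of the sets $\mathcal{W}_t$. Therefore
\begin{equation}\label{eq:path}
\sum_{t=1}^T\frac{\Delta_t^2}{\alpha_t}\le\Gamma\sum_{s=1}^T\frac{Q_s}{\alpha_s}.
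\end{equation}

\emph{Absorption.} By \eqref{eq:step} and \eqref{eq:path},
\[
\sum_{t=1}^T\Big(P_t+\frac{\Delta_t^2}{2\Gamma\alpha_t}\Big)\le\sum_{t=1}^T\frac{D_t-D_{t+1}}{2\alpha_t}.
\]
The lemma follows from $h_t\Delta_t\le\frac{\Delta_t^2}{2\Gamma\alpha_t}+\frac\Gamma2\alpha_th_t^2$. \hfill$\square$

\section{Comparison of constants and proof of Corollary~\ref{cor:LA}}\label{app:const}

\emph{Network constants.} By A1, some row of some matrix has two positive entries, so $a\le\frac12$. Hence $q^{-2}\ge a^{-2\tau}\ge2^{2\tau-1}/a\ge\tau^3/a$, that is, $\Gamma\le2(N/q)^2$. Moreover $\eta\ge1-q$, $\rho\ge\rho\eta\ge2$ and $10-7\eta\ge10(1-\eta)$. These give $\kappa\ge5N/q$ and $w\ge2N/q$, so
\begin{equation}\label{eq:compare}
12\,\Gamma\le\kappa^2,\qquad2\Gamma\le w^2 .
\end{equation}

\emph{Corollary~\ref{cor:LA}.} Here $\beta_0^2=\sqrt{12(\kappa^2+1)}\,G/b$. Since $\bt^*\in\K_1$, the point $\bt^*+\beta_0(V,\dots,V)$ lies in $\K$. By \eqref{eq:rad} and $V\ge1$,
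\[
\frac{4C}\mu\ge MV^2\beta_0^2=\sqrt{12(\kappa^2+1)}\,\frac{VC}L\ge\frac{2\kappa C}L .
\]
Thus $L/\mu\ge\kappa/2\ge1$. Keeping only the second entry of $\Psi^*$ and dropping the last term of \eqref{eq:LA}, we see that \eqref{eq:LA} is at least
\[
\frac L\mu\,b^2\beta_0^2\,\frac1{\mu\sqrt T}+\frac{2\kappa L^2bG}{\mu^3}\,\frac{1+\log T}T .
\]
By \eqref{eq:compare} and $bG=M^2V^3LC\ge LC$, the two coefficients in \eqref{eq:main} satisfy
\begin{gather*}
\frac{3b^2\beta_0^2}8+\frac{6\Gamma G^2}{\beta_0^2}=\Big(\frac38+\frac{\Gamma}{2(\kappa^2+1)}\Big)b^2\beta_0^2\le\frac12b^2\beta_0^2,\\
\frac{12\,\Gamma L^2C}{\mu^2}\le\frac{\kappa^2L^2C}{\mu^2}\le\frac{2\kappa L^3C}{\mu^3}\le\frac{2\kappa L^2bG}{\mu^3}.
\end{gather*}
Together with \eqref{eq:jensen}, this proves the bound \eqref{eq:LA}. Finally, $b^2\beta_0^2=\sqrt{12(\kappa^2+1)}\,M^2V^3LC$, so \eqref{eq:main} is $O(M^2T^{-1/2})$. \hfill$\square$

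\begin{thebibliography}{99}

\bibitem{LA} W. Li and M. Assaad, ``Distributed zeroth-order stochastic optimization in time-varying networks,'' arXiv:2105.12597, 2021.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{APT} A. Akhavan, M. Pontil, and A. B. Tsybakov, ``Distributed zero-order optimization under adversarial noise,'' in \emph{Proc. NeurIPS}, 2021. arXiv:2102.01121.

\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.

\bibitem{MA} E. Mhanna and M. Assaad, ``Zero-order one-point estimate with distributed stochastic gradient-tracking technique,'' arXiv:2210.05618, 2022.

\bibitem{WYDW} H. Wu, C. Yin, Y. Dai, and L. Wang, ``Optimal last-iterate rates for the projected decentralized stochastic subgradient method,'' arXiv:2611.11992, 2026.

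\bibitem{Al} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{CT} G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, 1993.

\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010. arXiv:0802.3922.

\bibitem{MFGP} K. Margellos, A. Falsone, S. Garatti, and M. Prandini, ``Distributed constrained optimization and consensus in uncertain networks via proximal minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018. arXiv:1603.02239.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009. arXiv:0711.4179.

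\bibitem{DS} P. Diaconis and D. Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, 1991.

\bibitem{FKM} A. D. Flaxman, A. T. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.

\end{thebibliography}

\end{document}
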